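# On the Limits of Uniform Improvement in Monte-Carlo Planning for MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic multi-armed bandits, extra samples can be spent so that simple regret falls on some instances and rises on none. We show that this fails for MDPs at every horizon of at least two. Among black-box planners with bounded budgets, one that is never worse than another has the same recommendation probabilities, however much larger its budget is. We then ask how close a planner can come to being never worse than random action selection. On a two-step family of MDPs, we determine the budget needed to solve all instances with gap at least $t$, while exceeding the error probability of random selection by at most $\eta$ on every instance. For small $\eta$, it is $\Theta(t^{-2}\log(1/\eta))$ for the root gap used in the analysis of MaxBRUE, but only $\Theta(t^{-2}\sqrt{\log(1/\eta)})$ for the gap between policies. Both upper bounds extend to every known finite MDP structure, with constants that depend on the structure.

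## Introduction

An online planner samples a simulator of an MDP and then recommends an action for the current state. Feldman and Domshlak (2014) classify Monte-Carlo tree search (MCTS) algorithms by their counterparts for multi-armed bandits (MABs), and argue that they inherit the properties of these counterparts. For their algorithm MaxBRUE, they bound the error probability after $n$ rollouts by $\alpha e^{-\beta n}$. Apart from the horizon and the branching factors, this bound depends only on the gap between the two best root actions. They also stress the steady improvement of MCTS recommendations over time, and they score algorithms by their gain over random action selection.

A decreasing upper bound does not imply that the error itself decreases, or even that it stays below that of random selection. It is thus natural to seek a planner with these stronger properties, or simply one that does at least as well as MaxBRUE on every MDP and better on some. In MABs, such instance-by-instance improvements are easy to obtain. Here the analogy between MABs and MDPs breaks down. Specifically, we:

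- Prove that, at any horizon $H\ge2$, no black-box planner with a bounded budget dominates another in expected simple regret. For a fixed horizon and number of root actions, a gain of $\gamma$ on one MDP with budget $n$ forces a loss of $\gamma e^{-O(n^2)}$ on another (Theorem 1).
- Bound from below, on a two-step family, how far an accurate planner must sometimes fall behind random selection (Theorem 2).
- Construct planners that match these bounds, for any known finite MDP structure and a given target gap (Theorem 3). In particular, the exponent $n^2$ is optimal.

Table 1 summarizes the resulting trade-off. The usual precaution, which is to act randomly unless a confidence interval is conclusive, is optimal for root-gap guarantees of the MaxBRUE type. When all policies with different root actions are separated in value, its exponent can be squared.

| Setting | Worst-case excess error over random selection |
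|---|---|
| Two-armed MAB, gap $\ge t$ | $0$ |
| Fork, policy gap $\ge t$ | $\exp(-\Theta((nt^2)^2))$ |
| Fork, root gap $\ge t$ | $\exp(-\Theta(nt^2))$ |
| Fork, MaxBRUE itself | at least $1/4-o(1)$ as $n\to\infty$ |

Table 1: The first three rows give the optimum over planners with budget $n$ that err with probability at most $1/4$ on the indicated instances. Here $t\le1/2$ and $nt^2$ exceeds an absolute constant. The fork is a two-step family defined below.

## Background

Unless stated otherwise, $C$ denotes an absolute positive constant that may change from line to line.

**MDPs and planners.** We consider finite MDPs with horizon $H$, transition rewards in $[0,1]$, and $K\ge2$ actions at the root. As in MCTS, the same state with different numbers of steps-to-go gives different *nodes*. The *skeleton* of an MDP is its description without the transition probabilities. The MDPs on a skeleton are obtained by assigning arbitrary probabilities, possibly zero, to the listed outcomes.

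A *planner with budget $n$* is a randomized procedure that makes at most $n$ adaptive simulator calls and recommends a root action. In our lower bounds it may know the skeleton and query any node. A *black-box* planner learns about nodes only by reaching them. For example, $n$ rollouts of UCT, BRUE, MaxUCT, MpaUCT or MaxBRUE form a black-box planner with budget $nH$.

For a planner $P$ and an MDP $M$, let $p_{\rm err}(P,M)$ be the probability of a suboptimal recommendation. Let $\Delta(P,M)$ be the expected simple regret, that is, the expectation of $\max_{a'}Q(a')-Q(a)$, where $a$ is the recommendation and $Q$ gives the optimal values of the root actions. The planner Rand recommends a uniformly random action. The *harm* of $P$ on a skeleton is the least $\eta\ge0$ such that, for every $M$ on that skeleton,
$$p_{\rm err}(P,M)\le p_{\rm err}(\mathrm{Rand},M)+\eta .$$

The *root gap* $\varepsilon(M)$ is the simple regret of the second-best root action. The *policy gap* $\delta(M)\le\varepsilon(M)$ is the least absolute difference in value between two deterministic policies with different root actions.

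**The fork.** For $x,y\in[-1,1]$, the MDP $T(x,y)$ has two root actions. Action $b$ terminates with reward $1/2$. Action $a$ leads, with no reward, to a node with two actions. These terminate with reward $1$ with probabilities $(1+x)/2$ and $(1+y)/2$, respectively, and with reward $0$ otherwise. Thus
$$Q(a)-Q(b)=\tfrac12\max(x,y),\qquad \varepsilon=\tfrac12|\max(x,y)|,\qquad \delta=\tfrac12\min(|x|,|y|).$$

MaxBRUE samples actions uniformly and estimates $Q(a)$ by the larger of two sample means. On $T(0,0)$, given the sample counts, these means are independent and symmetric about $1/2$. Hence it recommends $a$ with probability tending to $3/4$. For any fixed budget, this probability is continuous in $(x,y)$, and $a$ is suboptimal whenever $x,y<0$. This gives the last row of Table 1.

**Monotonicity and admissibility.** Poor behavior of particular MCTS algorithms is well documented (Coquelin and Munos 2007; Nguyen and Ramanujan 2022; Orseau and Munos 2024). Our lower bounds apply to all planners and all budgets. They contrast with classification, where every learner can be made monotone in its sample size (Bousquet et al. 2022). They also contrast with Gaussian MABs with at least three arms, where uniform sampling is dominated in error exponent (Imbens, Qin, and Wager 2025).

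The closest statistical antecedents are the nonexistence of nontrivial unbiased tests for certain multiparameter hypotheses (Lehmann 1952), and of unbiased estimators for nondifferentiable functionals such as a maximum (Hirano and Porter 2012). The qualitative obstruction for two actions is of this kind. Our contribution is the general planning statement and the matching quantitative bounds.

**Sign representation.** Our tools come from the study of intersections of halfspaces. Minsky and Papert (1969) showed that polynomials of bounded degree cannot represent their signs. Beigel, Reingold, and Spielman (1995) built sign representations from the rational approximations of Newman (1964). Sherstov (2009), improving on O'Donnell and Servedio (2003), proved that this method is optimal.

Lemma 1 below is an explicit dual witness for such a degree bound, and it starts from Sherstov's univariate construction. Related witnesses with lower bounds on their weights appear in Bun, Mande, and Thaler (2019), and degree bounds on continuous domains in Bun and Juvekar (2026). We prove the form that we need. Theorem 3 uses Newman's geometrically spaced roots, and combines tests in the manner of Beigel et al. The added difficulty is that the resulting polynomial must be the recommendation probability of an accurate planner.

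## From Dominance in MABs to None in MDPs

We begin with the case $H=1$.

**Proposition 1** *For every MAB planner $P$ with budget $n$, there is a planner $P'$ with budget $2n+2$ such that, on every MAB $M$,*
$$\Delta(P',M)=\Delta(P,M)-\operatorname{Var}Q(a),$$
*where $a$ is the recommendation of $P$.*

**Proof:** Run $P$ twice independently, obtaining $a$ and $a'$. Draw one fresh reward from each, $r$ and $r'$. Recommend $a$ with probability $(1+r-r')/2$, and $a'$ otherwise. Given $a$ and $a'$, the expected value of the recommendation is $\frac12(Q(a)+Q(a'))+\frac12(Q(a)-Q(a'))^2$. Taking expectations proves the claim. ∎

With two arms, a majority vote over an odd number of such comparisons never favors the worse arm. Together with Hoeffding's inequality, this gives the first row of Table 1.

Now let $M$ be any MDP with $H\ge2$. Its *extension* $M(\lambda,\mathbf x,\mathbf y)$, for $\lambda\in[0,1]$ and $\mathbf x,\mathbf y\in[-1,1]^K$, adds one outcome to each root action. With probability $1-\lambda$, action $a$ behaves as in $M$. With probability $\lambda$, it leads with no reward to its own copy of the inner node of the fork, with parameters $(x_a,y_a)$. We identify $M$ with $M(0,\mathbf 0,\mathbf 0)$, which a black-box planner cannot distinguish from it.

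**Theorem 1** *Let $M$ have horizon $H\ge2$, and let $P$ and $P'$ be planners with budget $n\ge1$ on the skeleton of its extensions. Suppose that their probabilities of recommending some action on $M$ differ by $\gamma>0$. Then some extension $M'$ of $M$ satisfies*
$$\Delta(P',M')-\Delta(P,M')\ \ge\ \gamma\,(20H)^{-n}e^{-CKn^2}.$$

The budgets need not be equal, since $n$ can be the larger of the two. The proof constructs a prior under which all planners with budget $n$ have exactly the same average regret. It rests on two lemmas. Let $\xi=2^{-12}$ and, for $N\ge2$, let
$$X_N=\{\pm\xi^k:0\le k<N\}.$$
Distinct points of $X_N$ are at least $\xi^N$ apart.

**Lemma 1** *There is a probability distribution $\mu$ on $X_N^2$, giving every point mass at least $e^{-CN^2}$, such that*
$$\mathbb E_\mu[\max(x,y)\,p(x,y)]=0$$
*for every polynomial $p$ of degree less than $N$ in each variable.*

**Proof:** For $x\in X_N$, define
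$$\psi(x)=\frac{\prod_{j=0}^{N-2}(x-\xi^{j+1/2})}{\prod_{x'\in X_N\setminus\{x\}}(x-x')}.$$
A divided difference on $2N$ points vanishes on polynomials of degree at most $2N-2$. Hence $\sum_x\psi(x)p(x)=0$ whenever $\deg p<N$. The same holds with $\psi(-x)$ in place of $\psi(x)$.

At $x=\pm\xi^k$ the denominator is $2x\prod_{j\ne k}(\xi^{2k}-\xi^{2j})$. At $x=\xi^k$, both the numerator and the denominator have sign $(-1)^k$, so $\psi(\xi^k)>0$. Write $\psi(-\xi^k)=\sigma_kw_k$, with $\sigma_k=\pm1$ and $w_k>0$. Then $\psi(\xi^k)=r_kw_k$, where
$$1\ \ge\ r_k=\prod_{j=0}^{N-2}\frac{|\xi^k-\xi^{j+1/2}|}{\xi^k+\xi^{j+1/2}}\ \ge\ 1-\frac{4\sqrt\xi}{1-\xi}\ \ge\ \frac78 .$$

For $x=\pm\xi^k$, put $w(x)=w_k$ and $\psi_\pm(x)=(\psi(x)\pm\psi(-x))/(2w(x))$. Thus $\psi_+(x)=(r_k+\sigma_k)/2$ and $\psi_-(x)=\operatorname{sgn}(x)(r_k-\sigma_k)/2$. The following table gives these values to within $1/16$, and defines two more functions, $\phi$ and $\chi$.

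| $(\sigma_k,\operatorname{sgn}x)$ | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| $\psi_+$ (approximately) | $1$ | $1$ | $0$ | $0$ |
| $\psi_-$ (approximately) | $0$ | $0$ | $1$ | $-1$ |
| $\phi$ | $2$ | $-1$ | $1$ | $1$ |
| $\chi$ | $0$ | $2$ | $1$ | $2$ |

Set
$$Z(x,y)=\psi_+(x)\phi(y)+\psi_-(x)\chi(y)+\phi(x)\psi_+(y)+\chi(x)\psi_-(y).$$
After multiplication by $w(x)w(y)$, each of the four terms annihilates polynomials of degree less than $N$ in one of the variables. Therefore $\sum_{x,y}w(x)w(y)Z(x,y)p(x,y)=0$ for every $p$ in the statement.

Index rows and columns by the four types in the table. To within $4\cdot2/16=1/2$, the values of $Z$ are
$$\begin{pmatrix}4&1&1&1\\1&-2&3&-1\\1&3&2&1\\1&-1&1&-4\end{pmatrix}.$$
So $1/2\le|Z|\le9/2$, and $Z$ is negative exactly when both $x$ and $y$ are. We may thus take $\mu(x,y)$ proportional to the positive quantity $w(x)w(y)Z(x,y)/\max(x,y)$.

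Each $w_k$ is a quotient of products of $O(N)$ numbers from $[\xi^N,2]$. All the unnormalized masses therefore lie between $e^{-CN^2}$ and $e^{CN^2}$, which gives the bound on $\mu$. ∎

**Lemma 2** *(i) Let $p$ have degree less than $N$ in each of $j$ variables. Suppose that $|p|\le1$ on a product of $j$ subsets of $X_N$, each of size $N$. Then $|p|\le e^{CjN^2}$ on the complex unit polydisc.*

*(ii) If a univariate $p$ has degree at most $d$ and $|p|\le1$ on $[-1,1]$, then $|p(z)|\le(2|z|)^d$ for all real $z$ with $|z|\ge1$.*

**Proof:** For (i), apply Lagrange interpolation in each variable. Each of the $N$ basis polynomials is bounded by $(2\xi^{-N})^{N-1}$ on the unit disc. Part (ii) is Chebyshev's extremal inequality. ∎

**Proof of Theorem 1:** Let $h_a(\lambda,\mathbf x,\mathbf y)$ be the probability that $P'$ recommends $a$, minus the probability that $P$ does. Then $\sum_ah_a=0$. Given its internal randomness, a planner is a decision tree of depth at most $n$, and each outcome probability is affine in the parameters. Hence $h_a$ is a polynomial of total degree at most $n$.

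Let $\eta$ be the maximum of $\Delta(P',M')-\Delta(P,M')$ over the extensions $M'$. It is attained by continuity.

Fix $\lambda\in[1-\frac1{5H},1]$, so that $\lambda\ge0.9$. Let $q_a\in[0,H]$ be the value of $a$ in $M$, and let $c_a=4(1-\lambda)q_a/\lambda\in[0,1]$. For $u_a,v_a\in[-1,1]$, substitute
$$x_a=(u_a-c_a)/2,\qquad y_a=(v_a-c_a)/2 .$$
These are valid parameters, and they give $Q(a)=\frac\lambda2+\frac\lambda4\max(u_a,v_a)$. Consequently,
$$\Delta(P',M')-\Delta(P,M')=-\frac\lambda4\,G,\qquad G=\sum_ah_a\max(u_a,v_a).$$

Take $N=n+2$, and draw the pairs $(u_a,v_a)$ independently from $\mu$. Applying Lemma 1 to the $a$-th pair in the $a$-th summand gives $\mathbb E\,G=0$. It follows that $\eta\ge0$, and that $G+5\eta$ is nonnegative with mean $5\eta$. Every point of $X_N^{2K}$ has mass at least $e^{-CKN^2}$, so
$$|G|\le\eta\,e^{CKN^2}\quad\text{on }X_N^{2K}.\tag{1}$$

Next we recover $h_a$ from $G$. The polynomials
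$$G_0=\sum_{a'}h_{a'}u_{a'},\qquad G_a=G_0-h_a\,(u_a-v_a)$$
have degree less than $N$. The first equals $G$ on the subgrid where $u_{a'}>0>v_{a'}$ for all $a'$. The second equals $G$ on the subgrid where these signs are reversed for $a$ alone. By Eq. 1 and Lemma 2(i), both are bounded by $\eta e^{CKN^2}$ on $[-1,1]^{2K}$.

On the first subgrid, $u_a-v_a\ge\xi^N$, so a bound of the same form holds there for $h_a=(G_0-G_a)/(u_a-v_a)$. Lemma 2(i) extends it to the whole cube. Evaluating at $u_{a'}=v_{a'}=c_{a'}$ for all $a'$ yields
$$|h_a(\lambda,\mathbf 0,\mathbf 0)|\le\eta\,e^{CKn^2}\qquad\text{for all }\lambda\in[1-\tfrac1{5H},1].$$

Finally, rescale this interval to $[-1,1]$. The point $\lambda=0$ is mapped to $1-10H$, so Lemma 2(ii) gives $\gamma\le(20H)^n\eta\,e^{CKn^2}$. ∎

**Corollary 1** *Fix $H\ge2$ and $K\ge2$. Let $P$ and $P'$ be black-box planners with bounded budgets. If $\Delta(P',M)\le\Delta(P,M)$ for every MDP $M$ with these parameters, then $P$ and $P'$ have the same recommendation distribution on every such MDP.*

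In particular, no such planner is a uniform improvement over MaxBRUE with a given number of rollouts. The only recommendation distribution that is never worse than Rand is that of Rand. Moreover, whenever further rollouts of an anytime algorithm lower its expected simple regret on one MDP, they raise it on another.

## Lower Bounds on Harm

We now take Rand as the reference and determine the dependence on the gaps. The bounds depend on the budget only through $nt^2$, which can be far smaller than the degree $n$ used above.

**Theorem 2** *Let $P$ be a planner with budget $n\ge1$ and harm $\eta$ on the fork, and let $0<t\le1$.*

*(a) If $p_{\rm err}\le1/4$ on some $T(x,y)$ with $|x|,|y|\le t$ and $\max(x,y)\ne0$, then $\eta\ge\exp(-C(1+nt^2)^2)$.*

*(b) If $p_{\rm err}\le1/4$ on $T(0,t)$, then $\eta\ge\exp(-C(1+nt^2))$.*

**Proof:** Let $\frac12+f(x,y)$ be the probability of recommending $a$. By the definition of harm,
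$$\operatorname{sgn}(\max(x,y))\,f(x,y)\ge-\eta.\tag{2}$$
In both parts, $|f|\ge1/4$ at the specified instance.

We first bound the Taylor expansion of $f$. Draw in advance $n$ outcomes of each of the two stochastic actions, coded as $\pm1$. Then $f$ is the expectation of a function on $\{\pm1\}^{2n}$ that is bounded by $1$. By Parseval's identity, the squared coefficients of its multilinear expansion sum to at most $1$. By Cauchy–Schwarz, its coefficients of degree $k$ have absolute sum at most $\binom{2n}k^{1/2}$.

Put $F(u,v)=f(u/\sqrt{2n},v/\sqrt{2n})$, and let $F_k$ be its homogeneous part of degree $k$. We obtain
$$|F_k(u,v)|\le r^k/\sqrt{k!}\qquad\text{for }|u|,|v|\le r.\tag{3}$$
Let $R=t\sqrt{2n}$ and $d=\lceil400R^2\rceil+4$. Since $k!\ge(k/e)^k$,
$$\sum_{k>d}|F_k|\le\sum_{k>d}12^{-k}\le12^{-d}\qquad\text{on }[-R,R]^2.\tag{4}$$

For part (b), let $x\to0$ from both sides in Eq. 2, with $y<0$. This gives $|F(0,v)|\le\eta$ on $[-R,0]$. By Eq. 4, the truncation of $F(0,\cdot)$ to degree $d$ is bounded there by $\eta+12^{-d}$. Rescaling $[-R,0]$ to $[-1,1]$ maps $R$ to $3$, so Lemma 2(ii) gives
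$$\tfrac14\le|F(0,R)|\le6^d(\eta+12^{-d})+12^{-d}\le6^d\eta+\tfrac18 .$$
As $d=O(1+nt^2)$, this proves (b).

For part (a), the error in Eq. 4 is too large to absorb the factor $e^{CN^2}$ of Lemma 1. We therefore apply the lemma at a much smaller scale $\rho\le1/2$, chosen below, and with twice the degree. Let $N=2d+1$ and
$$p(u,v)=\sum_{k\le2d}F_k(\rho u,\rho v).$$
By Eq. 3, $p$ is within $2\rho^N$ of $F(\rho u,\rho v)$ on $[-1,1]^2$. With $\eta'=\eta+2\rho^N$, Eq. 2 gives $\max(u,v)\,p(u,v)\ge-\eta'$ on $X_N^2$.

The left-hand side has mean zero under $\mu$. As in Eq. 1, it is therefore bounded in absolute value by $\eta'e^{Cd^2}$. Dividing by $|\max(u,v)|\ge\xi^N$ and applying Lemma 2(i), we get $|p|\le\eta'e^{Cd^2}$ on the unit polydisc. By Cauchy's estimate for $\zeta\mapsto p(\zeta u,\zeta v)$, each homogeneous part of $p$ obeys the same bound.

We scale back only the parts of degree at most $d$. Since $R\le\sqrt d$, on $[-R,R]^2$ we have
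$$\sum_{k\le d}|F_k|\le\sum_{k\le d}(R/\rho)^k\eta'e^{Cd^2}\le e^{C_1d^2}\big(\rho^{-d}\eta+\rho^d\big),$$
where $C_1$ is an absolute constant that does not depend on $\rho$. Choose $\rho=e^{-(C_1+1)d}$. Together with Eq. 4, this gives
$$\tfrac14\le\eta\,e^{(2C_1+1)d^2}+e^{-d^2}+12^{-d}\le\eta\,e^{(2C_1+1)d^2}+\tfrac18,$$
which proves (a). ∎

One consequence concerns the prefactor in the guarantee $p_{\rm err}\le\alpha e^{-\beta n}$. Even on the fork, no algorithm achieves $\alpha=1/2$, the value for a coin toss, with a positive instance-dependent $\beta$. For large $n$, such an algorithm would have zero harm and error at most $1/4$ on $T(0,1)$.

## Planning with Controlled Harm

Both bounds of Theorem 2 are attained, and not only on the fork.

**Theorem 3** *For every finite skeleton there are constants $c_0,C_0>0$, depending on it, such that the following holds. For every $t\in(0,1]$ and $n\ge C_0/t^2$, there are planners with budget $n$, given the skeleton and $t$, with:*

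*(a) harm at most $\exp(-c_0(nt^2)^2)$, and $p_{\rm err}\le\exp(-c_0nt^2)$ whenever $\delta(M)\ge t$;*

*(b) harm at most $\exp(-c_0nt^2)$, and $p_{\rm err}\le\exp(-c_0nt^2)$ whenever $\varepsilon(M)\ge t$.*

*In each case, on every MDP on the skeleton, the expected simple regret exceeds that of Rand by at most $H$ times the stated bound on harm.*

Part (a) uses a threshold test with a small signed correction. The correction makes the errors of the test cancel in expectation near a tie.

**Lemma 3** *For every $\kappa\in(0,1)$ there is $c>0$ such that, for all sufficiently large $\ell$, there are $\tau\in(0,1/64]$ and $W:\{\pm1\}^\ell\to\mathbb R$ with the following properties. Let $\theta=6e^{-\ell/32}$, and let $\overline W(x)=\mathbb E\,W(z)$, where $z_1,\dots,z_\ell$ are independent signs with mean $x$. Then:*

1. *$|W(z)|+|W(-z)|\le1$ and $W(z)\ge-\theta$ for all $z$;*
2. *$|\overline W(-x)|\le\kappa\overline W(x)$ for $x\in[\tau,1]$;*
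3. *$|\overline W(x)|\le e^{-c\ell^2}$ for $|x|\le\tau$;*
4. *$\overline W(x)\ge1-4\theta$ for $x\in[3/4,1]$.*

**Proof:** Fix an integer $L$ with $(63/65)^L\le\kappa/3$. Let $J=\lfloor\ell/(400L)\rfloor$ and $d=LJ$, and take $\ell$ so large that $J\ge1$ and $\theta\le1/4$. Define
$$\omega(x)=\prod_{j=0}^{J-1}(x+2^{-j-6})^L,\qquad\tau=2^{-J-5}.$$
For $x\in[\tau,1]$, one of the numbers $2^{-j-6}$ lies in $[x/64,x]$. Its factor contributes at most $(63/65)^L$ to $|\omega(-x)|/\omega(x)$, and every other factor contributes at most $1$. For $|x|\le\tau$, we have $|x+2^{-j-6}|\le2^{-j-5}$. Hence
$$|\omega(-x)|\le\tfrac\kappa3\,\omega(x)\ \text{ on }[\tau,1],\qquad|\omega|\le2^{-LJ^2/2}\ \text{ on }[-\tau,\tau].\tag{5}$$

Let $\Phi(x)$ be the polynomial giving the probability that $\sum_iz_i\ge\ell/2$. By Hoeffding's inequality, $\Phi\le e^{-\ell/8}$ on $[-1,0]$, and $\Phi\ge1-e^{-\ell/32}$ on $[3/4,1]$. Since $\Phi(\zeta)$ is a sum of products $\prod_i(1+\zeta z_i)/2$, every complex $\zeta$ with $|\zeta|\le1/16$ satisfies
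$$|\Phi(\zeta)|\le(1+|\zeta|)^\ell\,\Phi(0)\le e^{-\ell/16}.$$

Divide with remainder to get $\Phi=\omega g+I$, where $\deg I<d$. For complex $x$ with $|x|\le1/32$,
$$g(x)=\frac1{2\pi i}\oint_{|\zeta|=1/16}\frac{\Phi(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-x)}.$$
Indeed, the term involving $I$ has all its poles inside the contour and decays as $|\zeta|^{-2}$, so it integrates to zero. On the contour $|\omega|\ge32^{-d}$, and thus $|g(x)|\le2\cdot32^de^{-\ell/16}$.

On the circle $|x|=1/32$ we have $|\omega|\le1$, and so $|I|\le3\cdot32^de^{-\ell/16}$. Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients. Cauchy's estimates give
$$\|I\|_1\le E_0:=2^{10d}e^{-\ell/16}.$$

With $E_1=2\cdot64^dE_0$, we claim that
$$|\Phi-I|\le E_1|\omega|\ \text{ on }[-1,\tfrac1{32}],\qquad\Phi-I\ge-E_1\omega\ \text{ on }[0,1].\tag{6}$$
For $|x|\le1/32$, both claims follow from the bound on $g$. On the rest of $[-1,1]$, we have $|\omega|\ge64^{-d}$, $|I|\le E_0$ and $\Phi\ge0$. For negative $x$, also $\Phi\le E_0$. This proves Eq. 6.

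Let $D=2E_1\omega-I$. Since $d\le\ell/400$,
$$\|D\|_1\le3\cdot2^dE_1=6\cdot2^{17d}e^{-\ell/16}\le\theta.$$
Obtain $\widehat D(z)$ from $D$ by replacing each monomial $x^k$ with $z_1\cdots z_k$. Then $\widehat D$ has mean $D(x)$, and $|\widehat D|\le\theta$. Define
$$W(z)=\frac{\mathbf 1[\sum_iz_i\ge\ell/2]+\widehat D(z)}{1+2\theta}.$$

Property 1 holds because the indicator cannot equal $1$ at both $z$ and $-z$. Next, $(1+2\theta)\overline W=\Phi-I+2E_1\omega$. By Eq. 6, this is at least $E_1\omega$ on $[0,1]$, and at most $3E_1|\omega|$ in absolute value on $[-1,1/32]$. Properties 2 and 3 now follow from Eq. 5 and $3E_1\le1$. Finally, on $[3/4,1]$ we have $\overline W\ge(1-2\theta)/(1+2\theta)\ge1-4\theta$. ∎

**Proof of Theorem 3:** Let $\Lambda(a)\in[0,1]$ be either the indicator that $a$ is suboptimal, or its simple regret divided by $H$. In both cases, $\Lambda$ vanishes on optimal actions. Let $\overline\Lambda$ be its average over the root actions, which is the loss of Rand.

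*Part (a).* List the pairs of deterministic policies with different root actions as $(\pi_1,\pi_1'),\dots,(\pi_m,\pi_m')$, taking each unordered pair once. Let $r$ be the least odd integer that is at least $5H^2/t^2$, and let $\ell=\lfloor n/(2Hrm)\rfloor$. Apply Lemma 3 with $\kappa=1/(2Km)$, and set $\vartheta=2Km\theta$. We take $C_0$ so large that the lemma applies and $\vartheta<1$.

A vector $\mathbf s\in\{\pm1\}^m$ declares $\pi_i$ the winner of pair $i$ if $s_i=1$, and $\pi_i'$ otherwise. If some policy wins all its pairs, let $a(\mathbf s)$ be its root action. This action is unique, since two policies with different root actions form a pair. If there is no such policy, fix $a(\mathbf s)$ arbitrarily. The planner proceeds as follows.

1. A *comparison* for pair $i$ runs one rollout of each policy, with returns $Y$ and $Y'$, and outputs a sign with conditional mean $(Y-Y')/H$. A *vote* is the majority of $r$ independent comparisons.
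2. For each pair $i$, collect a vector $z^i$ of $\ell$ independent votes.
3. Compute the weights $U(\mathbf s)=(1-\vartheta)\prod_iW(s_iz^i)$, and recommend $a$ with probability
$$\frac1K\Big(1-\sum_{\mathbf s}U(\mathbf s)\Big)+\sum_{\mathbf s:\,a(\mathbf s)=a}U(\mathbf s).\tag{7}$$

This uses at most $n$ simulator calls. The numbers in Eq. 7 sum to $1$, and we must check that they are nonnegative. By property 1, $\sum_{\mathbf s}|U(\mathbf s)|\le1-\vartheta$, so the first term is at least $\vartheta/K$. A negative weight contains a negative factor, which has size at most $\theta$. Summing over the $2m$ choices of that factor, the negative weights have total size at most $2m\theta=\vartheta/K$. Thus Eq. 7 defines a distribution.

Let $x_i$ be the mean of a vote for pair $i$. It has the same sign as the difference between the values of $\pi_i$ and $\pi_i'$. By independence,
$$\overline U(\mathbf s):=\mathbb E\,U(\mathbf s)=(1-\vartheta)\prod_i\overline W(s_ix_i),$$
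and the expected loss of the planner is
$$\overline\Lambda+\sum_{\mathbf s}\overline U(\mathbf s)\big(\Lambda(a(\mathbf s))-\overline\Lambda\big).\tag{8}$$

Suppose first that $|x_i|<\tau$ for some $i$. By properties 1 and 3, $\sum_{\mathbf s}|\overline U(\mathbf s)|\le2e^{-c\ell^2}$. The loss is then at most $\overline\Lambda+2e^{-c\ell^2}$.

Otherwise, let $\mathbf s^*$ be the vector of the signs of the $x_i$. Then $a(\mathbf s^*)$ is optimal, so $\mathbf s^*$ contributes $-\overline U(\mathbf s^*)\overline\Lambda$ to the sum in Eq. 8. By property 2, $\overline U(\mathbf s^*)\ge0$ and
$$\sum_{\mathbf s\ne\mathbf s^*}|\overline U(\mathbf s)|\le\big((1+\kappa)^m-1\big)\overline U(\mathbf s^*)\le\overline U(\mathbf s^*)/K .$$
Since $|\Lambda(a)-\overline\Lambda|\le K\overline\Lambda$ for every $a$, the loss is at most $\overline\Lambda$.

Finally, suppose that $\delta(M)\ge t$. By Hoeffding's inequality, a vote has the wrong sign with probability at most $e^{-5/2}<1/8$. Hence $|x_i|\ge3/4$ for all $i$, and property 4 gives $\overline U(\mathbf s^*)\ge1-\vartheta-4m\theta$. As $\sum_{\mathbf s}|\overline U(\mathbf s)|\le1$, Eq. 8 is at most
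$$2\big(1-\overline U(\mathbf s^*)\big)\le(4K+8)\,m\theta.$$
Since $\ell$ is of order $nt^2$, with constants depending on the skeleton, part (a) follows for suitable $c_0$ and $C_0$.

*Part (b).* Let $\Pi$ be the set of deterministic policies. Estimate the value of each from $k=\lfloor n/(H|\Pi|)\rfloor$ rollouts, and estimate $Q(a)$ by the largest estimate among the policies that start with $a$. If one action leads all the others by at least $t/2$, recommend it. Otherwise, act as Rand.

Except with probability $2|\Pi|e^{-kt^2/(8H^2)}$, every estimate has error less than $t/4$. In that case, an action with such a lead is optimal, and one exists whenever $\varepsilon(M)\ge t$. This gives both bounds. ∎

Theorem 3(a) shows that the exponent $n^2$ in Theorem 1 cannot be replaced by $o(n^2)$. Fix any $M$ with $H\ge2$ and $\delta(M)>0$, and apply the theorem to the skeleton of its extensions with $t=\min(1,\delta(M))$. For large $n$, the resulting planner differs from Rand on $M$ by $\gamma\ge1/4$. Yet its regret exceeds that of Rand by at most $e^{-\Omega(n^2)}$ on every extension.

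**Corollary 2** *There is an absolute constant $\eta_0>0$ such that the following holds on the fork for all $t\in(0,1/2]$ and $\eta\in(0,\eta_0]$. Among planners with harm at most $\eta$, the least budget that ensures $p_{\rm err}\le1/4$ is*

- *$\Theta\big(t^{-2}\sqrt{\log(1/\eta)}\big)$, if this is required whenever $\delta\ge t$;*
- *$\Theta\big(t^{-2}\log(1/\eta)\big)$, if this is required whenever $\varepsilon\ge t$.*

**Proof:** The upper bounds follow from Theorem 3. For the lower bounds, apply Theorem 2 with $2t$ in place of $t$. Part (a) applies to $T(2t,2t)$, which has $\delta=t$. Part (b) applies to $T(0,2t)$, which has $\varepsilon=t$. ∎

## Summary

Exponential convergence carries over from MABs to MDPs, but instance-by-instance improvement does not. Once a second decision follows the first, any change to the recommendations of a bounded-budget black-box planner raises its expected simple regret somewhere. Improvements to MaxBRUE must therefore be claimed in another sense, such as in the worst case, asymptotically, or on a restricted class of MDPs.

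The unavoidable loss is small. On the fork, MaxBRUE falls behind random selection by a constant in error probability at every large budget, whereas $\exp(-\Theta(nt^2))$ is optimal under a root-gap guarantee, and $\exp(-\Theta((nt^2)^2))$ under a policy-gap guarantee. The planners attaining these rates enumerate policies and are not intended to be practical. We have not determined the optimal dependence on the horizon and the branching factors, nor whether the squared exponent can be attained with local backups.
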